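# Sweeping Labels: The Exact Limit of Non-Parametric Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time adaptation (TTA) updates a classifier on an unlabeled, drifting stream. AdaNPC does this by labeling each test point with a $k$-nearest-neighbor vote and adding the pair to its memory. The existing analysis treats these pseudo-labels as fresh true labels, so it does not describe the feedback loop. We determine what the loop learns. When the domains are supported on moving sets, the classifier converges to the source Bayes classifier composed with Moreau's sweeping process, run backward in time. The result is non-asymptotic, is independent of the ambient dimension, and allows noisy labels with no gap between the classes. Drift normal to the data is tracked at the supervised minimax rate, up to logarithms. In contrast, a drifting strongly convex domain inherits all its labels from an exponentially small piece of the source, which causes collapse to one class. We also determine how long source knowledge survives an arbitrary stream of bounded density. With $n$ source points in dimension $d$, the worst-case lifetime of a prediction is $n^{1+1/d}k^{-1/d}$ times an explicit geodesic distance, with a sharp constant.

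## 1 Introduction

A deployed classifier often meets a series of domains for which it has no labels. Zhang et al. (2023) proposed AdaNPC for this setting. It keeps the labeled source features in a memory, predicts by a nearest-neighbor vote, and stores each confident prediction as a new entry. In their experiments it follows a sequence of rotated domains and retains its source accuracy.

Their theory leaves both observations unexplained. (1) **Adaptation:** the proof of their Proposition 3 assumes that a stored pseudo-label is an unbiased draw from the target regression function. In the algorithm, it is a function of earlier entries, which are mostly pseudo-labels themselves. The analysis also requires the source to cover the target. (2) **Forgetting:** source entries are never deleted, but they can be outvoted. A recent survey still lists the conditions for collapse, and the trade-off between adaptation and forgetting, as open questions for continual TTA (Maharana et al., 2026).

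We answer both questions for the nearest-neighbor memory, with no assumption on the quality of its pseudo-labels. The answer is geometric. Place a particle at a test point and play the motion of the domain backward. The particle rests whenever it can, and otherwise the domain pushes it in a normal direction. This is the *sweeping process* of contact mechanics (Moreau, 1977). The test point receives the source label of the place where the particle ends.

The main contributions are:

1. We identify the **exact limit** of AdaNPC under gradual drift, with a finite-sample bound (Theorem 1). For an unbounded memory, it holds when the stream does not return to places it has left. For a short sliding memory, it also holds for recurring streams.

2. We show that **only tangential drift costs accuracy** (Proposition 1). Under normal drift, AdaNPC attains the supervised minimax rate, up to logarithms, even on domains disjoint from the source.

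3. We prove **exponential collapse** for moving strongly convex domains (Proposition 2). It occurs even under covariate shift, in cases where the classifier without adaptation is consistent.

4. We find the **exact worst-case lifetime** of source knowledge over all streams of bounded density, including adaptive ones (Theorem 2).

## 2 Related Work

**Gradual domain adaptation.** Kumar et al. (2020) bound the error of self-training through $T$ domains by a quantity exponential in $T$. Wang et al. (2022) and He et al. (2023) obtain bounds that are additive in the Wasserstein length of the path and contain a term $T/\sqrt m$, for $m$ samples per domain. Saberi et al. (2024) remove error propagation by robust optimization over a known, favorable family of distributions. These are upper bounds for other learners. We identify the limiting classifier itself, which gives a necessary and sufficient condition for success. Our bound applies even with one sample per domain.

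**Collapse in TTA.** Press et al. (2023) document collapse on long streams. Hoang et al. (2024) analyze it in a Gaussian mixture with injected pseudo-label errors, and Zhou et al. (2026) study learnability under assumptions on a proxy loss. Here collapse is derived from the unmodified algorithm. Appendix A discusses related mathematical models and techniques.

## 3 Methods

**Problem setting.** Features lie in $\mathbb R^D$ and labels in $\{0,1\}$. The source sample consists of $n\ge3$ i.i.d. pairs. Its feature distribution is $P$, with support $S$. Its regression function is $\eta$, and its Bayes classifier is $f^*=\mathbb I\{\eta\ge1/2\}$.

For $t\in[0,1]$, domain $t$ has feature distribution $Q_t$, support $\Omega_t$, regression function $\eta_t$ and Bayes classifier $f_t^*$. The stream visits $T$ domains and draws $m\ge1$ points from each. Thus, with $N=mT$,
$$X_i\sim Q_{t_i},\qquad t_i=\lceil i/m\rceil/T,\qquad 1\le i\le N.$$
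These points are independent of each other and of the source. Source points carry the index $0$ and the time $t_0=0$. Balls $B(x,r)$ are closed.

**Definition 1 (Excess error).** The excess error of $f$ on domain $t$ is
$$\mathcal E_t(f)=\int|2\eta_t-1|\,\mathbb I\{f\ne f_t^*\}\,dQ_t.$$

**Memory bank.** The memory starts with the source sample. At step $i$, the current classifier $\hat f_i$ labels $X_i$, which may then be stored with a hard pseudo-label. We allow a window $w\in(0,1]$: entries with $t_j<t_i-w$ are deleted before step $i$. AdaNPC deletes nothing, which is the case $w=1$.

**Making predictions.** We use only the following property of the vote.

**Definition 2 (Majority rule).** Fix a tolerance $\theta\ge0$. The vote at $x$ is *clear* for a label if some ball $B(x,r)$ contains more than $(\frac12+\theta+r^2)k$ entries with that label and fewer than $(\frac12-\theta-r^2)k$ with the other. A *majority rule* predicts a label whenever the vote is clear for it, and then stores the test point with that label. Otherwise it may predict either label, and may store the point with either label or discard it.

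If the vote is clear, more than $(\frac12+\theta+r^2)k$ of the $k$ nearest entries lie in the ball and carry the winning label. So the uniform $k$-NN vote is a majority rule with $\theta=0$.

AdaNPC uses cosine weights and stores a prediction when its softmax confidence exceeds a threshold. On the unit sphere, entries in the ball have weight at least $1-r^2/2$, and every weight has modulus at most $1$. A clear vote therefore has a weighted lead greater than $2\theta k$. Hence **AdaNPC with any fixed confidence threshold below $1$ is a majority rule with $\theta=O(1/k)$.**

## 4 Theoretical Analysis

We first state the assumptions and define the limit. All proofs are in Appendix B. Fix an intrinsic dimension $d\ge1$ and a constant $M\ge1$.

**Assumption 1 (Strong density).** We have $\Omega_0\subset S$. Each distribution $Q$ among $P$ and the $Q_t$ has a compact support $\Omega$ and satisfies the following.

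- $Q$ has an $M$-Lipschitz density with values in $[1/M,M]$ with respect to $d$-dimensional Hausdorff measure on $\Omega$.
- $Q(B(x,r))\ge r^d/M$ for $x\in\Omega$ and $r\le1$.
- Each $x\in\Omega$ has a *chart*: a compact convex set $U\subset\mathbb R^d$ containing $0$, and a $C^2$ map $\Phi:U\to\Omega$ with $\Phi(0)=x$. The map is $M$-bi-Lipschitz, its second derivative has norm at most $M$, and $\Phi(U)\supset\Omega\cap B(x,1/M)$.

This includes convex bodies and compact smooth manifolds, with or without boundary and corners.

**Assumption 2 (Smoothness).** The function $\eta$ is $M$-Lipschitz. The Hausdorff distance between $\Omega_s$ and $\Omega_t$ is at most $M|s-t|$.

**Assumption 3 (Low noise; used only in Proposition 1).** For some $\beta,C_\beta>0$, we have $Q_t(|\eta_t-\frac12|<a)\le C_\beta a^\beta$ for all $a>0$.

The normal cone $\mathcal N_t(x)$ consists of the vectors $v$ with $v\cdot(x'-x)\le o(|x'-x|)$ as $x'\to x$ in $\Omega_t$.

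**Definition 3 (Sweeping map).** For $x\in\Omega_t$, the *trajectory* ending at $x$ is the unique Lipschitz path $\xi$ on $[0,t]$ with
$$\xi(t)=x,\qquad \xi(s)\in\Omega_s,\qquad \dot\xi(s)\in\mathcal N_s(\xi(s))\ \text{ for a.e. }s. \tag{1}$$
The sweeping map $\Pi_t:\Omega_t\to\Omega_0$ is $\Pi_tx=\xi(0)$.

We also need to measure whether the stream leaves a place and returns while its earlier visit is still in memory.

**Definition 4 (Return modulus).** Let $\omega(r)=r+\sup\operatorname{dist}(y,\Omega_s)$. The supremum is over times $t'\le s\le t\le t'+w$ and points $y$ within distance $r$ of both $\Omega_{t'}$ and $\Omega_t$.

For every stream, $\omega(r)\le2r+Mw$. If each set $\{t:y\in\Omega_t\}$ is an interval or empty, compactness gives $\omega(r)\to0$ as $r\to0$, even for $w=1$. For a convex set translating at constant velocity, $s\mapsto\operatorname{dist}(y,\Omega_s)$ is convex, so $\omega(r)\le2r$.

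### 4.1 The memory converges to a sweeping process

The resolutions of the source and of the stream are
$$\rho=\Big(\frac kn\Big)^{1/d},\qquad h=\max\Big\{\frac1T,\Big(\frac kN\Big)^{1/(d+1)}\Big\}.$$
Put $\iota=0$ if $S=\Omega_0$, and $\iota=(h/\rho)^d$ otherwise. This term accounts for source entries that the stream meets outside its initial domain.

**Theorem 1.** Under Assumptions 1 and 2, there are constants $A,C$, depending only on $d$ and $M$, with the following property. Run any majority rule with $w\ge2h$, and set
$$\varepsilon=\rho\log n+\sqrt{\frac{\log(n+N)}k}+\sqrt{\omega(Ah)}+\theta+\iota. \tag{2}$$
Let $i\le N$ and $\max(0,t_i-w)\le t\le t_i$. Then every $y\in\Omega_t$ with $|\eta(\Pi_ty)-\frac12|\ge C\varepsilon$ satisfies
$$\mathbb P\big(\hat f_i(y)\ne f^*(\Pi_ty)\big)\le(n+N)^{-2}.$$

We make a few remarks.

1. Fix the domains and let $\varepsilon\to0$. If $\eta\circ\Pi_t\ne\frac12$ holds $Q_t$-almost everywhere, then $\mathbb E\,\mathcal E_t(\hat f_i)\to\mathcal E_t(f^*\circ\Pi_t)$. So adaptation is consistent **if and only if** $f^*\circ\Pi_t$ is a Bayes classifier for domain $t$.

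2. The limit depends on the stream only through its supports. Changing the densities or the fixed confidence threshold does not change it.

3. For $w=1$, the theorem covers every past domain. Nothing is forgotten in the limit, provided the stream does not return.

4. For a stationary stream, $\Pi_t$ is the identity, and the limit is $f^*$ whatever $\eta_t$ may be. So memory augmentation does not correct posterior shift. The vanishing posterior-shift term in Proposition 3 of Zhang et al. (2023) comes from its assumption on pseudo-labels.

**Idea of the proof.** We surround each trajectory with a slowly shrinking ball. At a query on the edge of this ball, each earlier domain puts almost half of its nearby mass inside its own ball. Domains that are old enough put strictly more than half there, because the ball was larger at their time. With a suitable notion of age, this surplus pays for curvature and sampling noise at every step. The balls are deterministic, so we never need a concentration inequality for the dependent pseudo-labels.

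### 4.2 Only tangential drift costs accuracy

Think of $z(s)$ below as the feature of one instance under a progressive corruption that preserves its label.

**Proposition 1.** In the setting of Theorem 1, let Assumption 3 hold. Suppose that each $x\in\Omega_t$ is the endpoint $z(t)$ of an $M$-Lipschitz path with $z(s)\in\Omega_s$ such that
$$\eta_t(x)=\eta(z(0)),\qquad \int_0^t\operatorname{dist}\big(\dot z(s),\mathcal N_s(z(s))\big)\,ds\le V.$$
Then
$$\mathbb E\,\mathcal E_t(\hat f_i)\le C_\beta\big(C(\varepsilon+V)\big)^{1+\beta}+(n+N)^{-2}.$$

On a manifold without boundary, $V$ bounds the length of the tangential part of the motion. The normal part affects only the constant $C$, and no divergence between source and target is added to the error.

For a concrete rate, suppose $V=0$, $S=\Omega_0$, $\omega(r)=O(r)$ and $\theta=O(1/k)$. Take $k\asymp n^{2/(d+2)}$, $T\ge k$ and $n^2\le N\le n^{O(1)}$. Then $h=O(1/k)$, and
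$$\mathbb E\,\mathcal E_t(\hat f_i)=\tilde O\big(n^{-(1+\beta)/(d+2)}\big).$$
For $\beta\le d$, this is, up to logarithms, the minimax rate of a learner given $n$ *labeled target* points (Audibert and Tsybakov, 2007).

### 4.3 Strongly convex domains collapse

Call $\Omega_s$ *$\kappa$-convex* if
$$v\cdot(x'-x)\le-\tfrac\kappa2|v|\,|x'-x|^2\qquad\text{for all }x,x'\in\Omega_s,\ v\in\mathcal N_s(x).$$
A ball of radius $1/\kappa$ is an example. Let $L_t$ be the infimum of the lengths of paths with $z(s)\in\Omega_s$ for all $s\le t$. In particular, $L_t\ge\operatorname{dist}(\Omega_0,\Omega_t)$.

**Proposition 2.** In the setting of Theorem 1, suppose every $\Omega_s$ is $\kappa$-convex. Then
$$\operatorname{diam}\Pi_t(\Omega_t)\le\delta_t:=e^{-\kappa L_t}\operatorname{diam}\Omega_t .$$
If $|\eta-\frac12|\ge C\varepsilon+M\delta_t$ at one point of $\Pi_t(\Omega_t)$, then there is a single label that each point of $\Omega_t$ receives with probability at least $1-(n+N)^{-2}$.

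Both classes can survive in the limit only if this exponentially small set meets the source decision boundary. A stream that cycles between two disjoint domains adds a fixed amount to $L_t$ in each round. With a short sliding memory, the contraction is therefore geometric in the number of rounds.

Such a contraction of the whole domain requires a boundary. On manifolds without boundary, the normal cones are linear spaces. Then (1) can be solved in both time directions, and $\Pi_t$ is a bijection onto $\Omega_0$.

### 4.4 Source knowledge has an exact lifetime

We now drop Assumptions 1–3 and allow streams that jump, return, or react to the classifier. Let $D=d$ and delete nothing. Call a stream *$M$-smooth* if each $X_i$ has a conditional density at most $M$, given the source and the past.

Let $P$ have a Lebesgue density $p$, and let $G$ be a bounded open set on which $\eta>\frac12$. Assume that $p$ is positive and that $p,\eta$ are continuous near $\overline G$. Assume also that each point of $\partial G$ is a limit of points with $\eta<\frac12$.

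Write $\pi_d$ for the volume of the unit ball in $\mathbb R^d$, and put $\bar\eta=\max(\eta,\frac12)$. Define
$$N^*=n\Big(\frac nk\Big)^{1/d},\qquad F=\frac{(d+1)\pi_d}{\pi_{d-1}}\,(2\bar\eta-1)\,p\,(2\pi_dp\bar\eta)^{1/d},\qquad H(x)=\inf_\gamma\int_\gamma F\,ds,$$
where $\gamma$ ranges over rectifiable paths from $x\in G$ to $\partial G$.

**Theorem 2.** Let $n\to\infty$ with $k/\log n\to\infty$, $k/n\to0$ and $\theta\to0$. Fix $\lambda>0$ and a compact set $K\subset G$, and put $N=\lfloor\lambda N^*/M\rfloor$. For every majority rule:

**(a)** If $H>\lambda$ on $K$, then with probability tending to $1$, uniformly over $M$-smooth streams, $\hat f_i\equiv1$ on $K$ for all $i\le N$.

**(b)** If $H<\lambda$ on $K$, there is an $M$-smooth stream of independent points, independent of the source, for which $\hat f_N\equiv0$ on $K$ with probability tending to $1$.

Thus the worst-case lifetime of the correct prediction at $x$ is
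$$(1+o(1))\,\frac{H(x)}M\,n^{1+1/d}k^{-1/d}.$$
An adaptive adversary is no faster than a fixed drifting stream.

The two theorems meet at the same scale. When $T=N$ and $S\ne\Omega_0$, the term $\iota$ in (2) equals $(N^*/N)^{d/(d+1)}$. For $N\ll N^*$, source labels are safe. For $N\gg N^*$, every drift for which the other terms of (2) vanish replaces the source labels along its way by $f^*\circ\Pi_t$.

## 5 Examples

**A rotating domain is tracked.** Let $\Omega_0$ be a $d$-dimensional convex body in the half-hyperplane $\{x_1>0,\ x_2=0\}$ of $\mathbb R^{d+1}$, with $P=Q_0$ uniform on it. Rotate the domain and its labels at constant speed in the $(x_1,x_2)$-plane, through any total angle below $2\pi$. The velocity is normal to the domain, so $V=0$. Also $\omega(r)=O(r)$. Every target domain is disjoint from the source, yet Proposition 1 gives the supervised rate, up to logarithms, for every Lipschitz $\eta$ with low noise. This is an idealized form of the Rotated MNIST experiment of Zhang et al. (2023).

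**A translating domain collapses, although doing nothing would succeed.** Let $D=d\ge2$. Take unit vectors $u,a$ with $a\cdot u=\Delta\in(0,1)$, and put $\ell=3+\log(2/\Delta)$. Let $Q_t$ be uniform on $B(t\ell u,1)$, and let $P$ be uniform on $B(0,\ell+2)$. All domains share the regression function $\frac12+a\cdot x$, clipped to $[0,1]$. This is covariate shift, and the source covers every target.

Take $k=\lceil\sqrt n\rceil$, $T=N=n^3$ and $w=1$, so that $\varepsilon\to0$ for AdaNPC. The $k$-NN classifier *without* adaptation is consistent on $Q_1$, because it is consistent on $P$ (Stone, 1977) and $dQ_1/dP$ is bounded.

The leading pole $(1+s\ell)u$ is a trajectory, so $u\in\Pi_1(\Omega_1)$. Since $L_1\ge\ell-2$, Proposition 2 gives
$$|\Pi_1x-u|\le2e^{2-\ell}=\Delta/e\qquad\text{for all }x\in\Omega_1.$$
Hence $a\cdot\Pi_1x\ge\Delta/2$, and AdaNPC labels all of $\Omega_1$ as class 1 in the limit. But the Bayes boundary passes at distance $\Delta\ell$ from the center of $\Omega_1$. As $\Delta\to0$, the fraction of the domain on which this limit disagrees with the Bayes classifier tends to one half.

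## 6 Concluding Remarks

A nearest-neighbor memory that stores its own predictions moves labels along the normal directions of the drifting support. This law determines when successive adaptation succeeds and when it collapses. Keeping all source entries protects them for a time of order $n^{1+1/d}k^{-1/d}$, and in the worst case no longer.

**Discussion and Limitations.** The feature map is fixed, and $k$ must dominate the logarithm of the sample size. Theorem 1 needs densities bounded below on their supports, so it does not cover Gaussian tails. Its constants grow quickly with $M$, and we do not claim that its dependence on $N$ is optimal. Our limits cover a fixed softmax threshold, but not a gate that demands a fixed supermajority of the $k$ votes. Identifying the limit for a recurring stream with unbounded memory remains open.

# Appendix

Appendix A contains further related work. Appendix B contains the proofs.

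## A Extended Related Work

**Sequential coloring and inpainting.** With $k=1$ and a stationary uniform stream, the memory is the Poissonian coloring of Preater (2009), Aldous (2018) and Basdevant et al. (2023). The closest precedent for transport by a moving front is shell-based image inpainting. There, linear averaging of filled pixels on a grid converges to a transport equation (Bornemann and März, 2007; Hocking et al., 2018).

**Techniques.** Comparison with barriers is standard for threshold dynamics (Evans, 1993; Barles and Georgelin, 1995). Theorem 2 is in the spirit of shape theorems for threshold growth (Gravner and Griffeath, 1993). Analyzing a vote through a ball of prescribed mass follows Chaudhuri and Dasgupta (2014). Dasgupta and So (2024) study nearest neighbors on dominated streams when true labels are revealed. The stability and contraction estimates for (1) use the usual monotonicity argument for sweeping processes.

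## B Proofs of Theoretical Statements

In B.1–B.5, the positive constants $c,C$ depend only on $d$ and $M$, and may change between occurrences.

### B.1 The sweeping map

Let $Q$ and $\Omega$ be as in Assumption 1. The set $U$ of a chart has nonempty interior, since $Q$ charges every neighborhood of $x$. In chart coordinates, $Q$ therefore has a $C$-Lipschitz Lebesgue density with values in $[c,C]$. A chart centered in $B(y,r)\cap\Omega$ gives, for small $r$ and hence for all $r$,
$$Q(B(y,r))\le Cr^d\qquad(y\in\mathbb R^D). \tag{3}$$
Spheres of radius $r\le c$ have zero mass. Indeed, in such a chart, $s\mapsto|\Phi(su)-y|^2$ is strictly convex for $|u|=1$ and $s\le2Mr$. So each ray meets the sphere at most twice.

Every normal vector $v$ at $x\in\Omega$ satisfies
$$v\cdot(x'-x)\le M^3|v|\,|x'-x|^2\qquad(x'\in\Omega). \tag{4}$$
For $x'=\Phi(z)$, this follows from $v\cdot D\Phi(0)z\le0$ and Taylor's formula. For $|x'-x|>1/M$, it follows from Cauchy–Schwarz.

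Inequality (4) says that the sets are uniformly prox-regular. We use the following known theorem (Moreau, 1977, for convex sets; Colombo and Goncharov, 1999; Thibault, 2003).

*If closed, uniformly prox-regular sets $Z_s$ are $M$-Lipschitz in Hausdorff distance, then $-\dot z\in\mathcal N_{Z_s}(z)$ has a unique absolutely continuous solution from each initial point of $Z_0$. Its speed is at most $M$.*

Reversing time justifies Definition 3. It also gives $|\Pi_tx-x|\le Mt$, and $\Pi_s\xi(s)=\xi(0)$ along every trajectory.

**Lemma 1.** The maps $\Pi_t$ are $C$-Lipschitz. Moreover, let $\xi$ be a trajectory, $y\in\mathbb R^D$ and $a>0$. If $|y-\xi(t)|\le a$ and $\operatorname{dist}(y,\Omega_s)\le a^2$ for $s\in[t',t]$, then
$$|y-\xi(t')|\le ae^{C(t-t')}.$$

*Proof.* For two trajectories, (4) gives $-\frac d{ds}|\xi-\xi'|^2\le4M^4|\xi-\xi'|^2$. Grönwall's inequality proves the first claim.

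For the second, let $y_s$ be a point of $\Omega_s$ nearest to $y$. Then $|y_s-\xi|\le2|y-\xi|$, and
$$-\tfrac d{ds}|y-\xi|^2=2\dot\xi\cdot(y-y_s)+2\dot\xi\cdot(y_s-\xi)\le2Ma^2+8M^4|y-\xi|^2.$$
Apply Grönwall's inequality to $\max(|y-\xi|^2,a^2)$. ∎

### B.2 Half of the neighbors lie inward

In the next lemma, $y$ need not lie in $\Omega$, and $Q(B)$ may be arbitrarily small.

**Lemma 2.** Let $x\in\Omega$, $R\le c$, $r\le R^2$ and $B=B(y,r)$.

(i) If $|y-x|\le R$, then $Q(B\cap B(x,R))\ge\frac12Q(B)-CRr^d$.

(ii) If $|y-x|\le R(1-br)$ with $C\le b\le1/R$, then $Q(B\cap B(x,R))\ge(\frac12+cbR)\,Q(B)$.

*Proof.* Put $a=|y-x|$. If $a\le R-r$, then $B\subset B(x,R)$ and both claims hold. Otherwise, all points of $B$ are at distance between $R/2$ and $2R$ from $x$. Set $\nu=(y-x)/a$, and take the chart at $x$.

For a unit vector $u\in\mathbb R^d$, consider the ray $\gamma(s)=\Phi(su)$ on the interval $\{s\in[0,2MR]:su\in U\}$. These rays cover $B\cap\Omega$. Fix one that meets $B$.

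Since $\gamma'(s)=\gamma'(0)+O(R)$, all its tangent and chord directions agree up to $CR$. A chord from $x$ to a point of $B$ has direction $\nu+O(r/R)$. As $r\le R^2$, all these directions are within $CR$ of $\nu$. In particular, $\psi(s)=|\gamma(s)-x|$ has derivative in $[1/(2M),M]$.

The second derivative of $|\gamma(s)-y|^2$ is at least $2/M^2-CR>0$. So the ray meets $B$ in an interval $I=[s_0,s_1]$, with $s_0\ge R/(2M)$ and $|I|\le2Mr$. Because $x\notin B$, we have $|\gamma(s_0)-y|=r\ge|\gamma(s_1)-y|$. Equivalently,
$$\big(\gamma(s_1)-\gamma(s_0)\big)\cdot\Big(\frac{\gamma(s_0)+\gamma(s_1)}2-y\Big)\le0.$$
Rays with $|I|=0$ carry no mass in $B$, so assume $|I|>0$. Let $\bar s$ be the midpoint of $I$. The point $\gamma(\bar s)$ is within $Cr^2$ of the midpoint of the chord. Hence $\nu\cdot(\gamma(\bar s)-y)\le CRr$, and
$$\psi(\bar s)\le a+\nu\cdot(\gamma(\bar s)-y)+\frac{r^2}{2a}\le a+C_0Rr.$$

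Let $I^+=\{s\in I:\psi(s)\le R\}$. In case (i), the bounds on $\psi'$ give $|I^+|\ge|I|/2-CRr$. In case (ii), with $b\ge2C_0$, they give
$$|I^+|\ge\min\Big\{|I|,\ \frac{|I|}2+\frac{bRr}{2M}\Big\}\ge\Big(\frac12+\frac{bR}{4M^2}\Big)|I|.$$

Now integrate in polar coordinates. On $I$, the polar density of $Q$ is at most $CR^{d-1}$ and varies by a factor of at most $1+Cr/R\le1+CR$. This proves (ii) when $b$ exceeds a large constant.

For (i), note that $\Phi^{-1}(B)$ has diameter at most $2Mr$ and lies at distance at least $R/(2M)$ from $0$. So the directions that meet it have measure at most $C(r/R)^{d-1}$. The total loss is at most $CR\,Q(B)+CRr^d$, and (3) finishes the proof. ∎

### B.3 The size and age of a neighborhood

Theorem 1 is vacuous if $C\varepsilon>1/2$. We may therefore assume that $\varepsilon$ is smaller than any given constant depending on $d$ and $M$. Note that $Ah\le\varepsilon^2$ and $\rho\le\varepsilon$.

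Call an index $0\le j<i$ *active* at step $i$ if $t_j\ge t_i-w$. Let $\mu_i(B)$ be the expected number of active points in $B$, whether stored or discarded:
$$\mu_i=nP\,\mathbb I\{t_i\le w\}+\sum_{j\ge1\text{ active}}Q_{t_j}.$$
Put $\sigma_i=(k/(n+i))^{1/d}$.

**Lemma 3.** For a large enough constant $A\ge4M$, the following holds. Let $y\in\Omega_t$ with $\max(0,t_i-w)\le t\le t_i$. There is a smallest $r=r_i(y)$ with $\mu_i(B(y,r))=k$, and one of two cases occurs.

- *Main case:* $r\le Ah$.
- *Initial case:* $Ah<r\le C\sigma_i$ and $t_i\le2h$. All earlier indices are active, and $cr^d\le Q_{t_j}(B(y,r))\le Cr^d$ for $1\le j<i$.

*Proof.* Suppose $|t_j-t|\le2h$ and $Ah\le r'\le1$. Then $B(y,r')$ contains a ball of radius $r'/2$ centered in $\Omega_{t_j}$. So each point with index $j$ falls in $B(y,r')$ with probability at least $cr'^d$, where $c$ does not depend on $A$.

If $t_i>2h$, the window $[\max(0,t_i-w),t_i]$ contains an interval of length $2h$ that contains $t$. Its interior contains at least $2hT-1\ge hT$ multiples of $1/T$. These account for at least $hN$ active test points. Hence $\mu_i(B(y,Ah))\ge cA^dh^{d+1}N\ge k$ for large $A$.

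If $t_i\le2h$, all $n+i-1$ earlier points are active and satisfy $|t_j-t|\le2h$. So the mass reaches $k$ by radius $\max(Ah,C\sigma_i)$.

In both cases the mass $k$ is attained exactly, because small spheres have zero mass. The upper bound on $Q_{t_j}(B(y,r))$ is (3). ∎

Next we define a clock that measures the age of an entry. Let $\ell_i$ be the number of earlier test points with $t_j=t_i$. Put
$$\varphi(\ell)=(T^d+\ell/k)^{-1/d},\qquad \alpha_i=\sum_{j=1}^i\frac{\sigma_j}j,\qquad g_i=\frac iN+\big(2t_i-\varphi(\ell_i)\big)+\frac{\alpha_i}\varepsilon,$$
and $g_0=0$. Splitting the sum at $j=n$ gives $\alpha_N\le C\rho\log n$, so $g_N\le C$.

The function $\varphi$ is decreasing and at most $1/T$. So the middle term of the clock increases by at least $t_i-t_j$ between steps $j$ and $i$. All three terms are therefore nondecreasing, and
$$g_i-g_j\ge t_i-t_j\qquad(0\le j<i). \tag{5}$$

**Lemma 4.** There is a constant $c_1>0$ with the following property. Let $y\in\Omega_{t_i}$ be in the main case, with $r=r_i(y)$. Call a test index $j<i$ *recent* if $g_i-g_j<c_1r$. Then there are at most $k/r^d$ recent indices, and they contribute at most $k/4$ to $\mu_i(B(y,r))$.

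*Proof.* By (3), it suffices to show that
$$g_i-g_j\ge c\min\{r,\ (i-j)r^{d+1}/k\}$$
and then choose $c_1$ small.

If $h=(k/N)^{1/(d+1)}$, then $1/N=h^{d+1}/k\ge cr^{d+1}/k$, and the first term of the clock suffices.

Otherwise $h=1/T$. If $t_j<t_i$, then (5) gives $g_i-g_j\ge1/T\ge r/A$. If $t_j=t_i$, use $r\le A/T$ and $\ell_ir^d/M\le k$, which together give $r\le C\varphi(\ell_i)$. Since $-\varphi'=\varphi^{d+1}/(dk)$, we obtain
$$g_i-g_j\ge\varphi(\ell_j)-\varphi(\ell_i)\ge c(i-j)r^{d+1}/k.\qquad∎$$

### B.4 Convergence to the sweeping process (Proof of Theorem 1)

By symmetry, it suffices to treat label 1. We choose a large constant $\Lambda$, and then require $\varepsilon$ to be small in terms of $\Lambda$. Within this proof, $c$ and $C$ do not depend on $\Lambda$. Define the deterministic radii and sets
$$R_j=\Lambda\varepsilon\,e^{\Lambda(g_N-g_j)},\qquad E_t=\big\{x\in\Omega_t:\eta(\Pi_tx)\ge\tfrac12+(\Lambda+3M)R_0\big\},$$
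$$\mathcal C_j=\{y\in\Omega_{t_j}:\operatorname{dist}(y,E_{t_j})\le R_j\}.$$
Then $\Lambda\varepsilon\le R_j\le R_0\le\Lambda e^{C\Lambda}\varepsilon$.

Call a source point *good* if its label is 1. Call a test point $X_j$ *good* if $X_j\in\mathcal C_j$. This definition does not involve any pseudo-label. Let $\mu_i^+(B)$ be the expected number of active good points in $B$.

**Step 1: good points have an expected majority.** We claim that, for $y\in\mathcal C_i$, $r=r_i(y)$ and $B=B(y,r)$,
$$\mu_i^+(B)\ge(\tfrac12+\Lambda\varepsilon)k. \tag{6}$$
Choose $x\in E_{t_i}$ with $|y-x|\le R_i$, and let $\xi$ be its trajectory. Then $\xi(t_j)\in E_{t_j}$, so
$$\Omega_{t_j}\cap B(\xi(t_j),R_j)\subset\mathcal C_j,\qquad \eta\ge\tfrac12+\Lambda R_0\ \text{ on }S\cap B(\xi(0),3R_0). \tag{7}$$

*Initial case.* Here $r\le C\varepsilon\le R_0$, and $\xi$ moves by at most $2Mh\le r$. Thus $B\subset B(\xi(t_j),R_i+2r)$ for all $j<i$. By (7), a fraction at least $\frac12+\Lambda R_0$ of the source mass in $B$ is good.

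By Lemma 3, all test indices give $B$ comparable masses. So, for a small constant $c_2$, those with $j\le(1-c_2)i$ carry at least three quarters of the test mass. For these indices and large $\Lambda$,
$$R_j-R_i\ge\Lambda R_i\,\frac{\alpha_i-\alpha_j}\varepsilon\ge\Lambda^2c_2\sigma_i\ge2r.$$
By (7), all their mass in $B$ is good. This proves (6) in the initial case.

*Main case.* Here $r\le\varepsilon^2\le R_i^2$. Let $j$ be active, with $B\cap\Omega_{t_j}\ne\emptyset$. By Definition 4, $\operatorname{dist}(y,\Omega_s)\le\omega(Ah)\le R_i^2$ for $s\in[t_j,t_i]$. Lemma 1 and (5) give, for large $\Lambda$,
$$|y-\xi(t_j)|\le R_ie^{C(t_i-t_j)}\le R_je^{-\Lambda(g_i-g_j)/2}. \tag{8}$$
We account separately for three kinds of points.

- *Test points that are not recent.* The right side of (8) is at most $R_j(1-\Lambda c_1r/4)$. Apply Lemma 2(ii) with $b=\Lambda c_1/4$. By (7), a fraction at least $\frac12+c\Lambda R_i$ of $Q_{t_j}(B)$ is good.

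- *Recent test points.* Here $R_j\le2R_i$. By Lemma 2(i), the good mass is at least $\frac12Q_{t_j}(B)-CR_ir^d$. By Lemma 4, these losses sum to at most $CR_ik$, and these points have total mass at most $k/4$.

- *Active source points.* If $S=\Omega_0$ and $B$ meets $S$, then (8) with $j=0$ gives $B\subset B(\xi(0),2R_0)$. By (7), the good fraction is at least $\frac12+\Lambda R_i$. If $S\ne\Omega_0$, the whole source mass in $B$ is at most $Cn(Ah)^d\le C\iota k\le C\varepsilon k$.

Adding these contributions gives
$$\mu_i^+(B)-\frac k2\ge c\Lambda R_i\Big(\frac34-C\varepsilon\Big)k-CR_ik-C\varepsilon k\ge R_ik$$
for large $\Lambda$. This proves (6).

**Step 2: queries in any domain of the window.** Let $i$, $t$ and $y\in\Omega_t$ be as in the theorem, and put $B=B(y,r_i(y))$. We first show that
$$|\Pi_{t_j}y'-\Pi_ty|\le C\varepsilon\qquad\text{for all active }j\text{ and }y'\in B\cap\Omega_{t_j}. \tag{9}$$

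In the initial case, both maps move points by at most $2Mh$, which gives (9). In this case all of $B$ lies within $C\varepsilon$ of $\Pi_ty$.

In the main case, $\operatorname{dist}(y,\Omega_s)\le\varepsilon^2$ for $s$ between $t$ and $t_j$. Follow the trajectory of the later of $y,y'$ back to the earlier time. By Lemma 1 with $a=\varepsilon$, it stays within $C\varepsilon$ of $y$, and hence of $y'$. The Lipschitz property of the sweeping maps gives (9).

Now suppose that
$$\eta(\Pi_ty)\ge\tfrac12+(\Lambda+3M)R_0+C'\varepsilon$$
for a large constant $C'$. Since $R_0\le\Lambda e^{C\Lambda}\varepsilon$, this follows from the hypothesis of the theorem once its constant is large enough. By (9), all active test mass in $B$ is good. The source mass in $B$ either has good fraction at least $\frac12+\Lambda R_0$, or is at most $C\varepsilon k$. So (6) holds for this query too.

**Step 3: concentration and induction.** Fix a pair $(i,y)$ satisfying (6). The numbers of good and of other active points in $B$ are sums of independent Bernoulli variables. Their means are at least $(\frac12+\Lambda\varepsilon)k$ and at most $(\frac12-\Lambda\varepsilon)k$, respectively, and sum to $k$. By Bernstein's inequality, both numbers are within $\Lambda\varepsilon k/2$ of their means, except with probability
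$$4\exp(-\Lambda^2\varepsilon^2k/12)\le(n+N)^{-3}.$$
Call this concentration event $\mathcal A_i(y)$.

The point $X_j$ is independent of all earlier points. So the probability that $X_j$ is good and $\mathcal A_j(X_j)$ fails is at most $(n+N)^{-3}$. By a union bound, with probability at least $1-(n+N)^{-2}$, the event $\mathcal A_j(X_j)$ holds for every good test point and $\mathcal A_i(y)$ holds for the query of Step 2.

On this event, we show by induction that every good test point is stored with label 1. Suppose this holds before step $j$, and let $X_j$ be good. Every active good point is in memory with label 1, so every entry labeled 0 is an active point that is not good. The radius $r=r_j(X_j)$ satisfies $\theta+r^2<\Lambda\varepsilon/2$. Hence $\mathcal A_j(X_j)$ makes the vote clear for 1, which completes the induction. The same argument gives $\hat f_i(y)=1$. ∎

### B.5 Tracking and collapse (Proofs of Propositions 1 and 2)

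**Proposition 1.** Let $\xi$ be the trajectory ending at $x=z(t)$. Let $v(s)$ be the projection of $\dot z(s)$ onto the closed convex cone $\mathcal N_s(z(s))$, so that $|v|\le M$. By (4),
$$-\tfrac d{ds}|\xi-z|^2\le4M^4|\xi-z|^2+2|\dot z-v|\,|\xi-z|.$$
Grönwall's inequality gives $|\Pi_tx-z(0)|\le CV$. Hence $|\eta(\Pi_tx)-\eta_t(x)|\le CV$.

If $|\eta_t(x)-\frac12|\ge C(\varepsilon+V)$, Theorem 1 shows that $\hat f_i(x)\ne f_t^*(x)$ with probability at most $(n+N)^{-2}$. By Assumption 3, the remaining points contribute at most $2C_\beta(C(\varepsilon+V))^{1+\beta}$ to the excess error. ∎

**Proposition 2.** For two trajectories, $\kappa$-convexity gives
$$-\tfrac d{ds}|\xi-\xi'|^2=2\dot\xi\cdot(\xi'-\xi)+2\dot\xi'\cdot(\xi-\xi')\le-\kappa\big(|\dot\xi|+|\dot\xi'|\big)|\xi-\xi'|^2.$$
Each has length at least $L_t$, so $|\xi(0)-\xi'(0)|\le e^{-\kappa L_t}|\xi(t)-\xi'(t)|$. Under the second hypothesis, $\eta-\frac12$ has constant sign and modulus at least $C\varepsilon$ on $\Pi_t(\Omega_t)$. Theorem 1 finishes the proof. ∎

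### B.6 The lifetime of source knowledge (Proof of Theorem 2)

Constants may now depend on all fixed objects, but not on $n$. Put
$$u_i=Mi/N^*,\qquad r_*(x)=\rho\,\big(2\pi_dp(x)\bar\eta(x)\big)^{-1/d}.$$
We have $N^*\rho^{d+1}=k$ and $\int_{B(0,1)}(z_1)_+\,dz=\pi_{d-1}/(d+1)$. Hence, at each $x$,
$$np\,\pi_dr_*^d=\frac k{2\bar\eta},\qquad N^*F\int_{B(0,r_*)}(z_1)_+\,dz=\frac{2\bar\eta-1}{2\bar\eta}\,k. \tag{10}$$

**Uniformity.** Below we bound expected counts in balls of radius comparable to $\rho$, with a slack of $ck$, uniformly over centers in a compact set and over steps $i$. The bounds change by $o(k)$ if the radius is multiplied by $1+o(1)$.

Cover the compact set by cells of diameter $\rho/\log k$. For each cell and step, choose one admissible center, if there is one. Apply Chernoff's inequality to two balls around it that sandwich the balls of all centers in the cell. There are polynomially many such events, and each fails with probability at most $e^{-ck}$. Since $k/\log n\to\infty$, the actual counts obey all the bounds at once, with a smaller slack, with probability tending to 1.

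For adaptive streams we need only upper tails of test counts. Chernoff's bound remains valid for these, because the conditional probabilities have deterministic upper bounds.

**Part (a).** Extend $H$ by zero outside $G$. It is Lipschitz, and $|\nabla H|\le F$ almost everywhere in $G$. Multiply $H$ by a constant slightly below 1, subtract a small positive constant, and mollify at a fine scale. This gives a smooth function $\phi$ and a constant $q<1$ such that

- $\phi>\lambda$ on $K$;
- $\{\phi\ge0\}$ is a compact subset of $G$;
- $|\nabla\phi|\le qF$ on $\{\phi\ge0\}$.

Call a source point *bad* if its label is 0, and a test point $X_j$ *bad* if $\phi(X_j)<u_j$. Suppose $\phi(x)\ge u_i$, and let $B=B(x,(1+\zeta)r_*(x))$ for a small fixed $\zeta>0$. By (10), the expected numbers of source points in $B$ with labels 1 and 0 are
$$(1+\zeta)^d\,\frac k2+o(k)\qquad\text{and}\qquad(1+\zeta)^d\,\frac{1-\eta(x)}{2\eta(x)}\,k+o(k).$$
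The conditional probabilities that earlier test points are bad and lie in $B$ sum to at most
$$\sum_{j<i}M\operatorname{vol}\big(B\cap\{\phi<u_j\}\big)\le N^*\int_B(\phi(x)-\phi(y))_+\,dy\le q(1+\zeta)^{d+1}\,\frac{2\eta(x)-1}{2\eta(x)}\,k+o(k).$$
Now $(1-\eta)+q(2\eta-1)<\eta$ uniformly on $\{\phi\ge0\}$. So, for small $\zeta$ and with probability tending to 1, every such ball contains more than $(\frac12+c)k$ source points labeled 1 and fewer than $(\frac12-c)k$ bad points.

On this event, induction on $i$ shows that every entry labeled 0 is bad, and that the vote is clear for 1 throughout $\{\phi\ge u_i\}$. Since $u_i\le\lambda$, this set contains $K$.

**Part (b).** We construct a front that moves slightly more slowly than the speed limit of part (a).

*Arrival times.* Let $W$ be a bounded open neighborhood of $\overline G$ on whose closure $p,\eta$ are continuous and $p>0$. Each $x\in K$ is joined to $\partial G$ by a path in $\overline G$ of $F$-length less than $\lambda$. Extend it slightly to reach $\{\eta<\frac12\}$. By compactness, finitely many such paths, together with short segments, serve all of $K$. Let $Z\subset W\cap\{\eta<\frac12\}$ be their finite set of endpoints.

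Choose a continuous function $\tilde F$ on $\mathbb R^d$, bounded below by a positive constant, with $\tilde F>F$ on $\overline W$. Take it close to $F$ on these paths and segments, and very large near $\partial W$. Let $\tau(x)$ be the $\tilde F$-distance from $x$ to $Z$. Then $\tau<\lambda$ on $K$, and $\{\tau\le\lambda\}$ is a compact subset of $W$.

Fix $\tau_0>0$. For each $x$ with $\tau_0\le\tau(x)\le\lambda$ and each small $r$, there is a unit vector $\nu$ such that
$$\tau(x)-\tau(x+z)\ge\tilde F(x)\,\nu\cdot z-o(r)\qquad(|z|\le r), \tag{11}$$
uniformly in $x$. To see this, let $x'=x+Lr\nu$ be the first point at Euclidean distance $Lr$ from $x$ on a shortest path to $Z$. Then
$$\tau(x)\ge\tau(x')+(\tilde F(x)-o(1))Lr,\qquad \tau(x+z)\le\tau(x')+(\tilde F(x)+o(1))|Lr\nu-z|.$$
Use $|Lr\nu-z|\le Lr-\nu\cdot z+r/(2L)$, and let $L\to\infty$ slowly.

*The stream.* By (11), a level set $\{\tau=v\}$ with $0<v\le\lambda$ has no Lebesgue density point, so it is null. The set $\{\tau=0\}$ is finite. Hence there is $b>0$ such that
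$$\operatorname{vol}\{v-b\le\tau\le v\}\le1/M\qquad\text{for all }v\le\lambda.$$
Draw the $X_i$ independently, with density $M$ on the shell $\{u_i-b\le\tau\le u_i\}$. Put the remaining mass far from $W$, with density at most $M$.

*The votes.* We show by induction that the vote at step $i$ is clear for 0 throughout $\{\tau\le u_i\}$. The induction hypothesis implies that all earlier test points in $W$ are stored with label 0. So it suffices to find, around each such $x$, a ball of radius $O(\rho)$ with fewer than $(\frac12-c)k$ source points labeled 1 and more than $(\frac12+c)k$ other points. By the uniformity argument, it is enough to check the expected counts.

Choose $\tau_0$ so small that $\eta\le\frac12-c$ on $\{\tau\le\tau_0\}$. For $x$ in this set, $B(x,r_*(x))$ works by (10).

For $\tau_0<\tau(x)\le u_i$, take $B=B(x,(1-\zeta)r_*(x))$. The expected number of source points labeled 1 is at most $(1-\zeta)^dk/2+o(k)$.

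For large $n$, a point $y\in B$ lies in shell $j$ whenever $\tau(y)\le u_j<\tau(x)$. There are at least $(\tau(x)-\tau(y))N^*/M-1$ such indices, and all of them are below $i$. By (10) and (11), the expected number of test points and source points labeled 0 in $B$ is therefore at least
$$(1-\zeta)^{d+1}\Big(\frac{2\bar\eta(x)-1}{2\bar\eta(x)}+c\Big)k+(1-\zeta)^d\,\frac{1-\bar\eta(x)}{2\bar\eta(x)}\,k-o(k).$$
Here $c>0$ comes from $\tilde F>F$ and does not depend on $\zeta$. The two fractions sum to $\frac12$. So, for small $\zeta$, both counts have the required slack, and the induction is complete.

Finally, $u_N\to\lambda$, so $K\subset\{\tau\le u_N\}$ for large $n$. ∎
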